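\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LB}{L^{\mathrm B}}
\newcommand{\lo}{\underline{L}}
\newcommand{\up}{\overline{L}}
\DeclareMathOperator{\dist}{dist}

\title{Informative simultaneous confidence intervals\\ for graphical procedures with parametric and Simes tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous confidence intervals (SCIs) are called informative if each bound grows strictly with the evidence against its null hypothesis. Brannath, Kluge and Scharpenberg obtained such intervals for graphical procedures from weighted Bonferroni tests, proved that an iteration converges to them, and left open how to use the correlation between the test statistics. We solve this problem for every graph and for weighted parametric tests, weighted Simes tests and their mixtures. No consonance is required. The projection bounds are shown to be informative and never smaller than the Bonferroni-based bounds. With a known non-singular normal or $t$ distribution, every finite bound that is not already the unadjusted one is strictly improved, for every data set. An algorithm encloses the bounds from both sides. For normal estimates its error decreases geometrically, and each finite bound grows at least linearly in its estimate, with constants that depend on neither the data nor the graph. Examples show that the direct extension of the earlier fixed-point equation loses coverage, and that computing the parametric bounds is NP-hard when the number of hypotheses is unrestricted.
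\end{abstract}

\section{Introduction}

\subsection{Informative simultaneous confidence intervals}

A confirmatory trial with several objectives should tell us how large the effects are, in addition to which null hypotheses are false. Consider $H_j:\theta_j\le0$ for $j\in I=\{1,\ldots,m\}$. Simultaneous confidence intervals (SCIs) $(L_1,\infty)\times\cdots\times(L_m,\infty)$ with coverage probability at least $1-\alpha$ serve both purposes, since rejecting $H_j$ when $L_j\ge0$ controls the familywise error rate. The SCIs of \citet{SB08} and \citet{G08} reproduce the decisions of Bonferroni-based stepwise tests, and \citet{G12} treats closed tests of Hochberg and Hommel type. Bounds of this kind, however, often equal zero for a rejected hypothesis, no matter how large the estimate is.

To formalize the desired behavior, suppose that a data set $X$ provides p-values $p_j(t)$ for the shifted hypotheses $\theta_j\le t$. Each $p_j$ is assumed to be a continuous, strictly increasing map of $\rr$ onto $(0,1)$, and we put $p_j(-\infty)=0$. The standard example is
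\begin{equation}\label{eq_normal}
p_j(t)=1-\Phi\big((\hat\theta_j-t)/\mathrm{SE}_j\big).
\end{equation}
We write $p(\mu)=(p_1(\mu_1),\ldots,p_m(\mu_m))$ and read inequalities between vectors component-wise. A data set $X'$ with p-values $p'_k$ carries \emph{at least as much evidence} as $X$ if $p'_k\le p_k$ on $\rr$ for all $k$. It carries \emph{more evidence against $H_j$} if, in addition, $p'_j<p_j$ on $\rr$. The following notion is due to \citet{BKS}. Initial weights and gatekeepers are explained in Section~\ref{sec_graph}.

\begin{definition}\label{def_inf}
The bounds $L=(L_1,\ldots,L_m)$ are \emph{informative} if
\begin{enumerate}[(a)]
\item $L_j>-\infty$ whenever $H_j$ has positive initial weight or has a gatekeeper $H_i$ with $L_i>0$;
\item $L(X')\ge L(X)$ whenever $X'$ carries at least as much evidence as $X$, and $L_j(X')>L_j(X)$ whenever $X'$ carries more evidence against $H_j$ and $L_j(X)>-\infty$.
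\end{enumerate}
\end{definition}

Informative SCIs were first developed for Holm- and Dunnett-type procedures \citep{BS14} and for the fixed sequence and fallback tests \citep{SB14,SB15}. The work closest to ours is \citet{BKS}, which covers all graphs of \citet{B09}. It uses only Bonferroni tests, and names the use of correlations, in the manner of \citet{B11}, as a problem for future work. Since then, \citet{KB26} have treated group sequential Bonferroni graphs and added an approximation of the bounds from above. \citet{BK26} have developed projection algorithms beyond the graphical setting, building on consonance and monotonicity properties of the local tests. Parametric and Simes tests on a general graph lack such monotonicity: when one hypothesis passes on its weight, the local level of another can \emph{fall} \citep[cf.][]{B11,X17}. To our knowledge, the problem has remained open for these tests.

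In this paper we replace monotonicity by a compensation inequality, which concerns the intersection tests alone and does not involve the graph. Bonferroni, parametric and Simes tests satisfy it, and so do their mixtures. Theorem~\ref{thm_main} extends both conclusions of \citet{BKS}, namely informativeness and convergence of an algorithm, to this class. It also makes both conclusions quantitative. The resulting bounds dominate the earlier ones for the same graph and the same tuning parameters, so that no rejection and no information is given up.

The next subsection recalls the Bonferroni construction. Section~\ref{sec_method} presents the new bounds, the algorithm and the main theorem. Section~\ref{sec_ex} contains examples, among them a convergence rate for the earlier iteration, and Section~\ref{sec_disc} a discussion. The longer proofs are in the Appendix.

\subsection{Graphical procedures and the Bonferroni-based bounds}\label{sec_graph}

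Let $\Delta=\{w\in[0,1]^m:\sum_jw_j=1\}$ and $w(B)=\sum_{j\in B}w_j$. For $w,w'\in\Delta$ put
\[
\dist(w,w')=\sum_j(w_j-w'_j)^+=\tfrac12\|w-w'\|_1 .
\]
A graph consists of initial weights $w^0\in\Delta$ and a non-negative transition matrix $(g_{ij})$ with zero diagonal, whose rows sum to one or vanish. We call $H_i$ a \emph{gatekeeper} for $H_j$ if $w^0_j=0$ and $g_{ij}>0$.

Each node has an \emph{information weight} $Q_i$, which is a positive, continuous, non-increasing function equal to $1$ on $[-\infty,0]$. If row $i$ vanishes, then $Q_i\equiv1$. Otherwise $Q_i<1$ on $(0,\infty)$, the \emph{standard} choice being $Q_i(t)=q^{t\vee0}$ with $q\in(0,1)$. A row with sum $s\in(0,1)$ is covered by normalizing it and using $1-s+sQ_i$ in place of $Q_i$.

For $\mu\in\Omega=[-\infty,\infty)^m$ define $\nu(\mu)$ and $w(\mu)$ by
\begin{equation}\label{eq_flow}
\nu_j(\mu)=w^0_j+\sum_i\nu_i(\mu)\{1-Q_i(\mu_i)\}g_{ij},\qquad w_j(\mu)=Q_j(\mu_j)\nu_j(\mu).
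\end{equation}
Think of a random walk that starts according to $w^0$, stops at node $i$ with probability $Q_i(\mu_i)$, and otherwise follows the arrows. Then $w_j(\mu)$ is the probability that it stops at $j$. The update rule of \citet{B09} eliminates a state without changing absorption probabilities. Hence $\alpha w_j(\mu)$ is the local level that \citet{BKS} derive from their dual graph.

\begin{lemma}\label{lem_w}
The map $\nu$ is continuous and non-decreasing on $\Omega$, and $w(\mu)\in\Delta$. If $\tilde\mu$ arises from $\mu$ by lowering $\mu_j$ to $t$, then
\begin{equation}\label{eq_lower}
\dist\big(w(\mu),w(\tilde\mu)\big)\le\{Q_j(t)-Q_j(\mu_j)\}\nu_j(\mu).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P$ with entries $\{1-Q_i(\mu_i)\}g_{ij}$ is continuous and non-decreasing in $\mu$, and its row sums are less than one. This gives the first claim, because $\nu=w^0\sum_{n\ge0}P^n$. Summing \eqref{eq_flow} over $j$ gives $\sum_jw_j=1$. Lowering $\mu_j$ increases no $w_l$ with $l\ne j$. The distance is therefore $w_j(\tilde\mu)-w_j(\mu)$, and \eqref{eq_lower} follows from $\nu_j(\tilde\mu)\le\nu_j(\mu)$.
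\end{proof}

The Bonferroni-based projection bounds are
\[
\LB_j=\inf\{\mu_j:\ \mu\in\rr^m,\ p_k(\mu_k)>\alpha w_k(\mu)\text{ for all }k\}.
\]
\citet[Theorem~2.3 and Proposition~2.5 of the arXiv version]{BKS} show that they are informative and can be computed as follows. If $p(\mu^{(0)})\le\alpha w(\mu^{(0)})$, then the iteration
\begin{equation}\label{eq_iter}
p_j(\mu^{(n+1)}_j)/Q_j(\mu^{(n+1)}_j)=\alpha\nu_j(\mu^{(n)}),\qquad j\in I,
\end{equation}
preserves this inequality and increases to $\LB$. In particular,
\begin{equation}\label{eq_fix}
p(\LB)=\alpha w(\LB),\qquad \sum_jp_j(\LB_j)=\alpha .
\end{equation}
Remark~\ref{rem_bonf} verifies these facts in the present setting.

\section{The method}\label{sec_method}

\subsection{Intersection tests and confidence bounds}

We keep the weights $w(\mu)$ and change the test that is applied to them. A test is described by a finite set $\cA$ of \emph{level functions} $a:\Delta\to[0,\alpha]^m$. More than one function is needed for the Simes test.

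\begin{definition}\label{def_L}
The confidence set and the lower confidence bounds are
\begin{gather*}
C=\big\{\mu\in\rr^m:\text{ there is }a\in\cA\text{ with }p_k(\mu_k)>a_k(w(\mu))\text{ for all }k\big\},\\
L_j=\inf\{\mu_j:\mu\in C\}.
\end{gather*}
The tests \emph{have level $\alpha$} if $P_\theta(\theta\in C)\ge1-\alpha$ for all $\theta$.
\end{definition}

\begin{assumption}\label{ass_test}
There is $\gamma>0$ such that for all $a\in\cA$ and $w,w'\in\Delta$:
\begin{enumerate}[(i)]
\item $a(w)\ge\alpha w$;
\item if $w_i=0$, then some $\tilde a\in\cA$ satisfies $\tilde a(w)\le a(w)$ and $\tilde a_i(w)=0$;
\item for every non-empty $K\subseteq I$,
\begin{equation}\label{eq_comp}
\min_{k\in K}\{a_k(w')-a_k(w)\}\le\gamma\sum_{l\notin K}(w_l-w'_l)^+ .
\end{equation}
\end{enumerate}
\end{assumption}

By (i), the test rejects whenever the Bonferroni test does, and by (ii), hypotheses without weight are ignored. We call \eqref{eq_comp} the \emph{compensation inequality}: the members of a group cannot all gain level unless a hypothesis outside the group loses weight. It allows the level of a hypothesis to fall while its weight stays the same. Taking $K=\{k\}$ yields
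\begin{equation}\label{eq_lip}
|a_k(w')-a_k(w)|\le\gamma\dist(w,w').
\end{equation}

To describe the tests of \citet{B11} and \citet{X17}, partition $I$ into blocks. Each block $B$ is tested at level $\alpha w(B)$ by one of the following methods, and $\mu$ is rejected if some block rejects. The set $\cA$ consists of all combinations of the level functions of the blocks.

\paragraph{Bonferroni blocks.} Here $a_k(w)=\alpha w_k$ for $k\in B$.

\paragraph{Simes blocks.} With $p_k=p_k(\mu_k)$, the weighted Simes test \citep{BH97} rejects if $p_i\le\alpha\, w(\{l\in B:p_l\le p_i\})$ for some $i\in B$. It has one level function for each linear order $\preceq$ of $B$, namely
\begin{equation}\label{eq_simes}
a_k(w)=\alpha\, w(\{l\in B:l\preceq k\}).
\end{equation}
Its level is at most $\alpha w(B)$ if the $p_k(\theta_k)$, $k\in B$, are uniform and positively regression dependent \citep{BR08}. This includes \eqref{eq_normal} for jointly normal estimates with unknown non-negative correlations \citep{BY01}.

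\paragraph{Parametric blocks.} Let $\alpha\le1/3$, and suppose that the variables $U_k=p_k(\theta_k)$, $k\in B$, are uniform with a known joint distribution. Put
\[
F_B(y)=P(U_k\le y_k\text{ for some }k\in B),\qquad y\in[0,1]^B.
\]
If the distribution is known only within sub-blocks, $F_B$ is the sum of these probabilities over the sub-blocks. In both cases $F_B$ is non-decreasing and $1$-Lipschitz for $\|\cdot\|_1$, and $\max_ky_k\le F_B(y)\le\sum_ky_k$. We require that, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq_kappa}
F_B(sy)\ge F_B(y)+\kappa(s-1)\max_ky_k\qquad\text{whenever }s\ge1,\ sy\in[0,\tfrac12]^B .
\end{equation}
The levels are $a_k(w)=c_B(w)w_k$, where $c_B(w)$ is the unique solution $c$ of
\begin{equation}\label{eq_c}
F_B\big((cw_k)_{k\in B}\big)=\alpha w(B),
\end{equation}
and $c_B(w)=\alpha$ if $w(B)=0$. The bounds on $F_B$ give $\alpha\le c_B(w)\le m\alpha$ and $a_k(w)\le\alpha$.

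\begin{proposition}\label{prop_tests}
Every combination of Bonferroni, Simes and parametric blocks satisfies Assumption~\ref{ass_test}, with $\gamma=2m^2\alpha/\kappa$ for a common $\kappa$ in \eqref{eq_kappa}. Without parametric blocks one can take $\gamma=\alpha$. Condition \eqref{eq_kappa} holds for one-sided multivariate normal and multivariate $t$ statistics with any non-singular correlation matrix, and for sums over such sub-blocks.
\end{proposition}

The proof, including the representation \eqref{eq_simes}, is in Appendix~\ref{app_tests}.

\subsection{An algorithm that encloses the confidence bounds}

The infima $L_1,\ldots,L_m$ may be approached in different parts of $C$, so that a single increasing sequence as in \eqref{eq_iter} no longer suffices. A least point does exist once the weights are localized. For $t\in\Omega$ and $v\in(0,\infty)^m$ let
\[
S(t,v)=\{\mu\in\Omega:\mu\ge t,\ w(\mu)\le v\}.
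\]
The next proof uses a linear programming device familiar from clearing problems in networks \citep{EN01}.

\begin{proposition}\label{prop_lp}
If $S(t,v)$ is non-empty, it has a least element $z(t,v)$. One linear program and the inversion of $Q_1,\ldots,Q_m$ suffice to decide whether it is non-empty and to find this element.
\end{proposition}

\begin{proof}
For $x\in[0,\infty)^m$ put
\[
T_j(x)=w^0_j+\sum_ig_{ij}\max\big\{(1-Q_i(t_i))x_i,\ x_i-v_i\big\}.
\]
The set $\mathcal P=\{x\ge0:T(x)\le x\}$ is a polyhedron, which can be described with one auxiliary variable for each maximum. The map $T$ is continuous and non-decreasing. If $\mathcal P\ne\emptyset$, the iterates $T^n(0)$ therefore increase to a fixed point $x^*$, which is the least element of $\mathcal P$. It is found by minimizing $\sum_jx_j$ over $\mathcal P$. Let $z_k$ be the least $s\in[t_k,\infty)$ with $Q_k(s)x^*_k\le v_k$, if there is one.

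If $\mu\in S(t,v)$, then $\nu(\mu)\in\mathcal P$ by \eqref{eq_flow}. So $x^*$ exists, and $Q_k(\mu_k)x_k^*\le w_k(\mu)\le v_k$ shows that $z$ exists and $z\le\mu$. Conversely, suppose that $x^*$ and $z$ exist. By continuity, $Q_k(z_k)x^*_k=\min\{Q_k(t_k)x^*_k,v_k\}$. The equation $T(x^*)=x^*$ is then \eqref{eq_flow} at $z$. Thus $x^*=\nu(z)$ and $z\in S(t,v)$.
\end{proof}

We put $z(t,v)=(\infty,\ldots,\infty)$ if $S(t,v)$ is empty.

\begin{algorithm}\label{alg}
Start with $\up^{(-1)}_j=p_j^{-1}(\alpha)$ and the list of pairs $([0,1]^m,a)$, $a\in\cA$. For $n=0,1,\ldots$ let $\varepsilon_n=\gamma m2^{-n}$ and proceed as follows.
\begin{enumerate}
\item For each pair $(W,a)$ on the list, let $v$ be the upper corner of the cube $W$, pick $\bar w\in W\cap\Delta$, and compute $z^-=z(t^-,v)$ and $z^+=z(t^+,v)$, where
\[
p_k(t^-_k)=(a_k(\bar w)-\varepsilon_n)\vee0,\qquad p_k(t^+_k)=(a_k(\bar w)+\varepsilon_n)\wedge\alpha .
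\]
\item Let $\up^{(n)}$ be the component-wise minimum of $\up^{(n-1)}$ and all $z^+$. Let $\lo^{(n)}$ be the component-wise minimum of $\up^{(n)}$ and all $z^-$.
\item Delete the pairs with $z^-\ge\up^{(n)}$. Replace every other pair $(W,a)$ by the pairs $(W',a)$, where $W'$ runs through the closed dyadic subcubes of $W$ with side $2^{-n-1}$ that meet $\Delta$.
\end{enumerate}
Stop when $\lo^{(n)}$ and $\up^{(n)}$ are close enough, and report $\lo^{(n)}$.
\end{algorithm}

The values $a(\bar w)$, which may require numerical integration, depend on neither the data nor the graph. They can be stored and reused.

\subsection{Properties of the confidence bounds}

Put $\beta=(1+\alpha)/2$. The next assumption is needed only for the rates.

\begin{assumption}\label{ass_reg}
There is $b>0$ such that $p_k(t)^bQ_k(t)$ is non-decreasing on $\{t:p_k(t)\le\beta\}$ for all $k$.
\end{assumption}

With standard information weights, this holds for some $b$ whenever the $p_k$ have continuous positive derivatives, because only a compact range of $t\ge0$ matters. For \eqref{eq_normal}, the ratio $\Phi'/\Phi$ is decreasing, and so we can take
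\begin{equation}\label{eq_b}
b=\frac{\beta\,\log(1/q)\,\max_k\mathrm{SE}_k}{\Phi'(\Phi^{-1}(\beta))},
\end{equation}
whatever the estimates are. We can now state the main result.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_test} hold. For every graph and all information weights, the bounds of Definition~\ref{def_L} have the following properties.
\begin{enumerate}[\upshape(a)]
\item They are informative. If the tests have level $\alpha$, their simultaneous coverage probability is at least $1-\alpha$.
\item In Algorithm~\ref{alg}, $\lo^{(n)}\le L\le\up^{(n)}$ for all $n$, and both sequences converge to $L$.
\item $L\ge\LB$ for every data set. If $I$ is a single parametric block with a non-singular multivariate normal or $t$ distribution, then $L_j>\LB_j$ whenever $-\infty<\LB_j<p_j^{-1}(\alpha)$.
\item If $X$ satisfies Assumption~\ref{ass_reg}, there are $\Gamma,\rho>0$, depending only on $m,\alpha,\gamma$ and $b$, such that
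\begin{equation}\label{eq_rate}
p_j(\up^{(n)}_j)-p_j(\lo^{(n)}_j)\le\Gamma2^{-n}\qquad\text{for all }j,n,
\end{equation}
and such that the bounds $L'$ of any $X'$ with at least as much evidence satisfy
\begin{equation}\label{eq_gain}
p_j(L'_j)-p_j(L_j)\ge\rho\,\{p_j(L'_j)-p'_j(L'_j)\}.
\end{equation}
For \eqref{eq_normal} with fixed standard errors, standard information weights and $b$ from \eqref{eq_b},
\begin{equation}\label{eq_slope}
L'_j-L_j\ge\rho\,(\hat\theta'_j-\hat\theta_j)\qquad\text{whenever }\hat\theta'\ge\hat\theta\text{ and }L_j>-\infty .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_main}. Its main difficulty is to exclude that $L_j$ is determined by the other p-values alone, in which case it would not respond to $p_j$. We show that a point that almost belongs to $C$ can be moved into $C$ by a small increase of only those components whose constraints are nearly binding. If the $j$th constraint has room to spare, we can therefore lower $\mu_j$ and repair the other constraints without raising $\mu_j$ again.

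\begin{remark}
The theorem does not exclude a finite $L_j$ when no single gatekeeper of $H_j$ is rejected. If strict gatekeeping is wanted, replace $L_j$ by $-\infty$ unless $j$ is reached from a node of positive initial weight along a path on which all nodes before $j$ have positive bounds. Such a path persists when the evidence increases, and by \eqref{eq_flow} and \eqref{eq_fix} it exists whenever $\LB_j>-\infty$. Parts (a) and (c) therefore remain true.
\end{remark}

\section{Examples}\label{sec_ex}

\subsection{Bonferroni tests}

For Bonferroni tests we have $L=\LB$, and iteration \eqref{eq_iter} is much cheaper than Algorithm~\ref{alg}. By \eqref{eq_fix}, its total error $\sum_j\{p_j(\LB_j)-p_j(\mu^{(n)}_j)\}$ equals the observable quantity $\delta_n=\alpha-\sum_jp_j(\mu_j^{(n)})$. Assumption~\ref{ass_reg} gives a rate that involves neither $m$ nor the graph.

\begin{proposition}
Under Assumption~\ref{ass_reg}, $\delta_{n+1}\le\{b/(1+b)+o(1)\}\,\delta_n$ as $n\to\infty$.
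\end{proposition}

\begin{proof}
Fix $j$ and write $\pi_n=p_j(\mu_j^{(n)})$ and $y_n=\alpha w_j(\mu^{(n)})\ge\pi_n$. If $\LB_j=-\infty$, then $\pi_n=y_n=0$ for all $n$. Otherwise both sequences tend to $p_j(\LB_j)>0$, and for large $n$
\[
\pi_{n+1}=y_n\,Q_j(\mu_j^{(n+1)})/Q_j(\mu_j^{(n)})\ge y_n(\pi_n/\pi_{n+1})^b .
\]
Hence $\pi_{n+1}\ge\pi_n(y_n/\pi_n)^{1/(1+b)}$. In both cases $\pi_{n+1}-\pi_n\ge\{1/(1+b)-o(1)\}(y_n-\pi_n)$. Summing over $j$ gives $\delta_n-\delta_{n+1}\ge\{1/(1+b)-o(1)\}\delta_n$.
\end{proof}

\subsection{The Holm graph with Simes tests}

By \eqref{eq_fix}, the bounds $\LB$ can reject a set $R$ of hypotheses only if $\sum_{j\in R}p_j(0)\le\alpha$. No choice of graph or information weights removes this restriction. For example, two hypotheses with p-values $0.4\alpha$ and $0.9\alpha$ are never both rejected, although Holm's procedure rejects them. The new bounds are not restricted in this way.

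\begin{proposition}
Let $m\ge2$, $w^0_j=1/m$ and $g_{ij}=1/(m-1)$ for $i\ne j$. Use standard information weights and a single Simes block. If $R$ has $r$ elements and $p_k(0)<\alpha/(m-r+1)$ for all $k\in R$, then $L_j\ge0$ for all $j\in R$ once $q$ is small enough.
\end{proposition}

\begin{proof}
By \eqref{eq_flow}, $\nu_k(\mu)\{m-Q_k(\mu_k)\}$ does not depend on $k$. If $\mu_j\le0$, it follows that $w_k(\mu)\le Q_k(\mu_k)w_j(\mu)$ for all $k$. Choose $\delta>0$ and $\pi<\alpha/(m-r+1)$ with $p_k(\delta)\le\pi$ for $k\in R$. Let $j\in R$, $\mu_j\le0$, $w=w(\mu)$ and $J=\{k\in R:\mu_k\le\delta\}$. Since $j\in J$,
\[
1-w(J)\le(m-r+mq^\delta)\,w(J).
\]
For small $q$, not depending on $\mu$, we obtain $\alpha w(J)\ge\pi\ge\max_{k\in J}p_k(\mu_k)$. So the Simes test rejects every $\mu$ with $\mu_j\le0$.
\end{proof}

If the p-values have continuous distributions, Fatou's lemma now shows that $\liminf_{q\to0}P_\theta(L_j\ge0)$ is at least the probability that the procedure of \citet{H88} rejects $H_j$. It is thus also at least the corresponding probability for Holm's procedure.

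\subsection{Failure of the fixed-point equation for parametric tests}

In view of \eqref{eq_fix}, one might try to use a solution $\mu^*$ of $p(\mu^*)=a(w(\mu^*))$ as the vector of bounds. This can violate the coverage probability.

Let $m=3$, $w^0=(1,1,1)/3$ and $Q_2(t)=q^{t\vee0}$, and let $g_{23}=1$ be the only arrow. Then $w(\mu)=(1,Q_2(\mu_2),2-Q_2(\mu_2))/3$. Take normal estimates for which $U_2=U_3=U$ is independent of $U_1$. We use a single parametric block, with $F_I(y)=1-(1-y_1)(1-y_2\vee y_3)$, which satisfies \eqref{eq_kappa} with $\kappa=1/2$.

Write $a_k(t)$ for the levels at $\mu_2=t$. By \eqref{eq_c},
\[
\{1-a_1(t)\}\{1-a_3(t)\}=1-\alpha .
\]
For $t\le0$ the three levels are constant and equal. For $t>0$, $a_1$ and $a_2$ are strictly decreasing and $a_3$ is strictly increasing. Hence $\mu^*$ is unique, and $\mu_2^*=\tau(U)$ for a continuous, strictly decreasing function $\tau$. Let $u_0$ be the unique solution of $u_0=a_3(\tau(u_0))$.

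Suppose that $\theta_2>0$. Then $\tau(u_0)>0$, for otherwise we would have, at $U=u_0$,
\[
u_0=a_2(\tau(u_0))=p_2(\tau(u_0))<p_2(\theta_2)=u_0 .
\]
Coverage of $\theta_3$ means $U>u_0$, and coverage of $\theta_1$ means $U_1>a_1(\tau(U))$. The coverage probability of $\mu^*$ is therefore at most
\[
\int_{u_0}^1\{1-a_1(\tau(u))\}\,du<(1-u_0)\{1-a_1(\tau(u_0))\}=1-\alpha .
\]

\subsection{Graphs for which the computation is hard}

Step $n$ of Algorithm~\ref{alg} may involve of order $2^{n(m-1)}$ cubes. Unless $\mathrm P=\mathrm{NP}$, no algorithm decides the rejections in polynomial time for the whole class.

\begin{proposition}\label{prop_np}
Fix a rational $\alpha\le1/3$. Deciding whether $L_j<0$ is NP-hard, even for a single parametric block whose sub-blocks are singletons or perfectly correlated pairs.
\end{proposition}

\begin{proof}
Let $(V,E)$ be an undirected graph without isolated vertices, and let $\tau$ be the size of its smallest vertex cover. Deciding whether $\tau<r$, for a given $r\le|V|$, is NP-hard \citep{K72}.

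Introduce hypotheses $v$ and $v^\circ$ for each $v\in V$, a hypothesis $(e,v)$ for each edge $e$ and each of its ends $v$, and one more hypothesis $*$. With $N=2|E|+|V|+1$, the initial weights are $\deg(v)/N$ for $v$, $1/N$ for $v^\circ$ and for $*$, and zero otherwise. The only arrows go from $v$ to the $(e,v)$ and have weight $1/\deg(v)$. Information weights are standard. The sub-blocks are $\{*\}$, the pairs $\{v,v^\circ\}$, and the pairs $\{(e,u),(e,v)\}$ for $e=uv$.

The function $F_I$ is the sum of the maxima over the sub-blocks, so \eqref{eq_kappa} holds with $\kappa=1$. Writing $x_v=Q_v(\mu_v)$, equation \eqref{eq_c} gives
\[
a_*(w(\mu))=\frac{\alpha}{N-f(x)},\qquad f(x)=\sum_{v\in V}\min\{\deg(v)x_v,1\}+\sum_{uv\in E}\min\{1-x_u,1-x_v\}.
\]
As $f$ is continuous and concave, its infimum over $(0,1]^V$ is its minimum over $\{0,1\}^V$. At the indicator of $J\subseteq V$, it equals $|J|$ plus the number of edges not covered by $J$. The minimum is thus $\tau$.

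Let $p_k(0)=1/2$ for $k\ne*$. Every $x\in(0,1]^V$ is realized with $\mu_k\ge0$ for all $k\ne*$, and then only the constraint for $*$ can fail. Hence $p_*(L_*)=\alpha/(N-\tau)$. If $p_*(0)=\alpha/(N-r)$, then $L_*<0$ exactly when $\tau<r$.
\end{proof}

\section{Discussion}\label{sec_disc}

Informative SCIs can be combined with parametric and Simes tests without any restriction on the graph. A graph and information weights that were chosen for the Bonferroni-based intervals can be kept. Provided that the dependence assumptions are correct and the tests are fixed in advance, no bound decreases and coverage is maintained.

\paragraph{Other weighting schemes.} The proofs of Definition~\ref{def_inf}(b), \eqref{eq_gain} and \eqref{eq_slope} use only that $w_j=Q_j\nu_j$ with $\nu$ continuous and non-decreasing, and that $w\in\Delta$. They apply equally to convex combinations of the weights of several graphs with common information weights.

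\paragraph{Restrictions and outlook.} Like $\LB$, the new bounds define their own multiple test and need not reproduce the decisions of the underlying closed test. The constants $\Gamma$ and $\rho$ in our proof are worst-case values and deteriorate at least exponentially in $m$. Algorithm~\ref{alg} is meant for small families of hypotheses. We have not studied the size of the gain or the running time by simulation. Proposition~\ref{prop_np} leaves open whether a polynomial-time algorithm exists for Simes tests.

\appendix

\section{Proof of Proposition~\ref{prop_tests}}\label{app_tests}

\paragraph{The representation \eqref{eq_simes}.} If the Simes test does not reject, order $B$ by increasing p-values. Then $p_k>a_k(w)$ for all $k\in B$. Conversely, suppose that these inequalities hold for some order. Given $i\in B$, let $k$ be the last element of $J=\{l\in B:p_l\le p_i\}$ in this order. Then $p_i\ge p_k>a_k(w)\ge\alpha w(J)$, so the test does not reject.

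\paragraph{Conditions (i) and (ii).} Condition (i) is clear for all three types of block. For (ii), take $\tilde a=a$ unless $i$ lies in a Simes block. In that case move $i$ to the front of the order. As $w_i=0$, its level at $w$ becomes zero and the other levels are unchanged.

\paragraph{Condition (iii).} Let $\delta$ be the left-hand side of \eqref{eq_comp}. We may assume $\delta>0$, and clearly $\delta\le\alpha$. For a block $B$ put
\[
D_B=w'(B)-w(B),\qquad e_B=\sum_{l\in B\setminus K}(w_l-w'_l)^+ .
\]
If $B\cap K=\emptyset$, then $D_B\ge-e_B$. We claim that otherwise
\begin{equation}\label{eq_block}
D_B\ge\frac{\kappa\delta}{2m\alpha}-me_B .
\end{equation}
Since $\sum_BD_B=0$ and some block meets $K$, this gives \eqref{eq_comp} with $\gamma=2m^2\alpha/\kappa$.

For a Bonferroni block, $D_B\ge\delta/\alpha-e_B$ is immediate. For a Simes block, let $k$ be the last element of $B\cap K$. The total weight up to and including $k$ grows by at least $\delta/\alpha$, and the later elements lose at most $e_B$. So again $D_B\ge\delta/\alpha-e_B$. This proves \eqref{eq_block} for these blocks, and gives $\gamma=\alpha$ if there are no others.

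For a parametric block write $c=c_B(w)$ and $c'=c_B(w')$, and let $y$ and $y'$ be the level vectors of the block at $w$ and $w'$. Suppose first that $(c'-c)\max_{k\in B}w_k\le\delta/2$. For $k\in B\cap K$ we then have
\[
c'(w'_k-w_k)=y'_k-y_k-(c'-c)w_k\ge\delta/2 .
\]
Thus $D_B\ge\delta/(2m\alpha)-e_B$, which implies \eqref{eq_block}.

In the remaining case, $A=\max_ky_k$ is positive and $s=1+\delta/(2A)$ is less than $c'/c$. For $k\in B\cap K$ we have $y'_k\ge y_k+\delta\ge sy_k$. For $l\in B\setminus K$,
\[
y'_l\ge c'w_l-c'(w_l-w'_l)^+\ge sy_l-m\alpha(w_l-w'_l)^+ .
\]
Moreover, $sA=A+\delta/2\le3\alpha/2\le1/2$. Monotonicity, the Lipschitz property and \eqref{eq_kappa} yield
\[
\alpha D_B=F_B(y')-F_B(y)\ge F_B(sy)-m\alpha e_B-F_B(y)\ge\kappa\delta/2-m\alpha e_B,
\]
which again implies \eqref{eq_block}.

\paragraph{Condition \eqref{eq_kappa}.} Write $U_k=1-\Psi(Z_k/S)$. Here $Z$ is centered normal with unit variances and non-singular correlation matrix $(r_{lk})$, the variable $S>0$ is independent of $Z$ (with $S=1$ in the normal case), and $\Psi$ is the distribution function of $Z_k/S$. The residuals $Z_l-r_{lk}Z_k$, $l\ne k$, have a non-singular normal distribution and are independent of $(Z_k,S)$. So the event $E_k$ that all of them are negative has positive probability and is independent of $U_k$.

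Choose $k$ with $y_k=\max_ly_l$. On $E_k\cap\{y_k<U_k\le sy_k\}$ we have $Z_k\ge0$, because $sy_k\le1/2$. Hence $Z_l<r_{lk}Z_k\le Z_k$ and $U_l>U_k>y_l$ for all $l\ne k$. This event is counted in $F_B(sy)$ but not in $F_B(y)$, and its probability is $P(E_k)(s-1)y_k$. Thus $\kappa=\min_kP(E_k)$ works. For a sum over sub-blocks, apply this to the sub-block that contains the largest $y_k$. \qed

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

We first prove a stability property of the confidence set, and then derive the four parts from it.

\subsection{Stability of the confidence set}

Put $\eta_0=\beta-\alpha$. For $\delta\ge0$ let
\[
\psi(\delta)=\sup\Big\{p_k(t)\Big(1-\frac{Q_k(t')}{Q_k(t)}\Big):\ k\in I,\ -\infty\le t\le t',\ p_k(t')\le\beta\wedge(p_k(t)+\delta)\Big\}.
\]
This function is non-decreasing. It tends to zero with $\delta$, because $Q_k\circ p_k^{-1}$ is positive and uniformly continuous on $[0,\beta]$. For $\eta>0$ define the non-decreasing sequence
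\begin{equation}\label{eq_rec}
\omega_0=0,\qquad \omega_{i+1}=2\eta+\frac{\gamma m}{\alpha}\{\eta+\psi(\omega_i)\},
\end{equation}
and put $\omega(\eta)=\omega_{m+1}$. Then $\omega(\eta)\to0$ as $\eta\to0$.

Under Assumption~\ref{ass_reg}, for finite $t\le t'$ with $p_k(t')\le\beta$,
\[
1-\frac{Q_k(t')}{Q_k(t)}\le1-\Big(\frac{p_k(t)}{p_k(t')}\Big)^b\le b\log\frac{p_k(t')}{p_k(t)}\le b\,\frac{p_k(t')-p_k(t)}{p_k(t)} .
\]
In this case $\psi(\delta)\le b\delta$, and therefore
\begin{equation}\label{eq_lin}
\omega(\eta)\le\Gamma_0\eta\qquad\text{with }\Gamma_0=\Gamma_0(m,\alpha,\gamma,b).
\end{equation}

The next proof plays the components that move against those that do not. This idea is familiar from equilibrium theory under gross substitutability \citep{ABH59}.

\begin{lemma}\label{lem_lift}
Let $a\in\cA$, $0<\eta\le\eta_0$ and $\mu\in\Omega$, and suppose that $p_k(\mu_k)\ge a_k(w(\mu))-\eta$ for all $k$. Then there is $\mu'\in C$ such that, for all $k$,
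\begin{gather}
p_k(\mu'_k)=\max\{p_k(\mu_k),\ a_k(w(\mu'))+\eta\},\label{eq_lift}\\
p_k(\mu'_k)\le p_k(\mu_k)+\omega(\eta),\qquad a_k(w(\mu'))+\eta\le a_k(w(\mu))+\omega(\eta).\label{eq_move}
\end{gather}
\end{lemma}

\begin{proof}
In the coordinates $p_k(\mu'_k)$, the right-hand side of \eqref{eq_lift} is a continuous map of the box $\prod_k[p_k(\mu_k),\,p_k(\mu_k)\vee\beta]\subset[0,1)^m$ into itself. Brouwer's theorem gives a solution $\mu'\ge\mu$. Since $\eta>0$, it is finite and belongs to $C$.

Write $w=w(\mu)$, $w'=w(\mu')$ and $d_k=p_k(\mu'_k)-p_k(\mu_k)$. We first show that
\begin{equation}\label{eq_loss}
(w_l-w'_l)^+\le\{\eta+\psi(d_l)\}/\alpha\qquad\text{for all }l .
\end{equation}
Monotonicity of $\nu$ gives $w_l-w'_l\le w_l\{1-Q_l(\mu'_l)/Q_l(\mu_l)\}$. If $d_l=0$, the right-hand side vanishes. If $d_l>0$, then $p_l(\mu'_l)=a_l(w')+\eta\le\beta$, and \eqref{eq_loss} follows from $\alpha w_l\le a_l(w)\le p_l(\mu_l)+\eta$.

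Let $\delta_1<\cdots<\delta_r$, with $r\le m$, be the distinct positive values among the $d_k$, and put $\delta_0=0$. Fix $1\le i\le r$ and let $K=\{k:d_k\ge\delta_i\}$. For $k\in K$ the maximum in \eqref{eq_lift} is attained by its second term, so
\[
a_k(w')-a_k(w)\ge\{p_k(\mu'_k)-\eta\}-\{p_k(\mu_k)+\eta\}\ge\delta_i-2\eta .
\]
For $l\notin K$ we have $d_l\le\delta_{i-1}$. The compensation inequality and \eqref{eq_loss} now give
\[
\delta_i\le2\eta+\frac{\gamma m}{\alpha}\{\eta+\psi(\delta_{i-1})\}.
\]
By induction $\delta_i\le\omega_i$, so all $d_k\le\omega_m$. This proves the first inequality of \eqref{eq_move}. Finally, \eqref{eq_lip} and \eqref{eq_loss} give $a_k(w')-a_k(w)\le(\gamma m/\alpha)\{\eta+\psi(\omega_m)\}$, and the second follows from \eqref{eq_rec}.
\end{proof}

For $|\eta|\le\eta_0$ define
\[
C_\eta=\big\{\mu\in\Omega:\text{ there is }a\in\cA\text{ with }p_k(\mu_k)\ge a_k(w(\mu))+\eta\text{ for all }k\big\},
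\]
and $L^\eta_j=\inf\{\mu_j:\mu\in C_\eta\}$. For $\eta>0$ we have $C_\eta\subseteq C\subseteq C_0\subseteq C_{-\eta}$, and Lemma~\ref{lem_lift} takes each point of $C_{-\eta}$ to a point of $C_\eta$. Consequently,
\begin{equation}\label{eq_sand}
L^{-\eta}\le L^0\le L\le L^\eta,\qquad p_j(L_j^\eta)-p_j(L_j^{-\eta})\le\omega(\eta).
\end{equation}
It follows that $L=L^0$ and that $L^{\pm\eta}\to L$ as $\eta\to0$. Also $L_j\le p_j^{-1}(\alpha)$, because the vector of unadjusted bounds lies in $C_0$.

\begin{remark}\label{rem_bonf}
For Bonferroni tests, $C_0$ is closed in $\Omega$ and, by Lemma~\ref{lem_w}, closed under component-wise minima. Hence $\LB=L^0$ is its least element. If $p_j(\LB_j)>\alpha w_j(\LB)$, we could lower the $j$th component within $C_0$. This proves \eqref{eq_fix}. Monotonicity of $\nu$ and of $p_j/Q_j$ shows that \eqref{eq_iter} is non-decreasing and preserves $p\le\alpha w$. It is therefore bounded above, and its limit satisfies $p=\alpha w$. The limit lies in $C_0$, so it is at least $\LB$. Its p-values sum to $\alpha$, so it equals $\LB$.
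\end{remark}

\subsection{Proof of Part (a)}

The set $C$ is open by Lemma~\ref{lem_w} and \eqref{eq_lip}. So $\theta\in C$ implies $\theta_j>L_j$ for all $j$, which gives the coverage statement.

\paragraph{Finiteness.} If $w_j^0>0$, every $\mu\in C$ with $\mu_j\le0$ satisfies $p_j(\mu_j)>\alpha w_j^0$. Hence $L_j>-\infty$.

Now let $g_{ij}>0$ and $L_i>0$, and suppose that there are $\mu^n\in C$ with $\mu^n_j\to-\infty$. For large $n$,
\[
p_j(\mu_j^n)\ge\alpha\nu_j(\mu^n)\ge\alpha g_{ij}\{1-Q_i(L_i)\}\nu_i(\mu^n),
\]
so $\nu_i(\mu^n)\to0$. Pass to a subsequence along which the same $a\in\cA$ witnesses $\mu^n\in C$ and $w(\mu^n)$ converges to some $w$. Then $w_i=0$. Let $\tilde\mu^n$ arise from $\mu^n$ by lowering the $i$th component to $0$. By \eqref{eq_lower}, $w(\tilde\mu^n)\to w$ as well. Take $\tilde a$ from Assumption~\ref{ass_test}(ii). For each $\eta\in(0,\eta_0]$, continuity shows that $\tilde a$ witnesses $\tilde\mu^n\in C_{-\eta}$ for large $n$. Thus $L_i^{-\eta}\le0$. Letting $\eta\to0$ gives $L_i\le0$, a contradiction.

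\paragraph{Monotonicity.} Let $X'$ carry at least as much evidence as $X$, and let $C'$ and $L'$ be its confidence set and bounds. Then $C'\subseteq C$, so $L'\ge L$.

Suppose that $u=L'_j$ is finite, and let $\omega$ refer to the data set $X$. We claim that $L_j\le t$ whenever $t<u$ and $\eta\in(0,\eta_0]$ satisfy
\begin{equation}\label{eq_crit}
\frac{\gamma}{\alpha}\,p'_j(u)\Big\{\frac{Q_j(t)}{Q_j(u)}-1\Big\}<\eta
\qquad\text{and}\qquad
p'_j(u)+\eta+\omega(\eta)<p_j(t).
\end{equation}
Choose $\mu\in C'$, with witness $a$, such that $\mu_j$ is so close to $u$ that \eqref{eq_crit} holds with $\mu_j$ in place of $u$. Let $\tilde\mu$ arise from $\mu$ by lowering $\mu_j$ to $t$. We have $\alpha w_j(\mu)\le p'_j(\mu_j)$. Therefore \eqref{eq_lower}, \eqref{eq_lip} and the first inequality of \eqref{eq_crit} give
\[
a_k(w(\tilde\mu))\le a_k(w(\mu))+\eta<p'_k(\mu_k)+\eta\qquad\text{for all }k .
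\]
Moreover $p'_k(\mu_k)\le p_k(\tilde\mu_k)$ for all $k$, where for $k=j$ we use the second inequality of \eqref{eq_crit}. So Lemma~\ref{lem_lift} applies to $\tilde\mu$ and the data set $X$. The resulting point $\mu'\in C$ satisfies
\[
a_j(w(\mu'))+\eta\le a_j(w(\tilde\mu))+\omega(\eta)<p'_j(\mu_j)+\eta+\omega(\eta)<p_j(t).
\]
By \eqref{eq_lift}, $\mu'_j=t$. This proves the claim.

If $X'$ carries more evidence against $H_j$ and $L_j>-\infty$, then $u$ is finite and $p'_j(u)<p_j(u)$. Choose first $\eta$ with $\eta+\omega(\eta)<p_j(u)-p'_j(u)$, and then $t<u$ close enough to $u$ for \eqref{eq_crit} to hold. We obtain $L_j\le t<L'_j$.

\subsection{Proof of Part (b)}

Consider a pair $(W,a)$ at step $n$. Every $w\in\Delta$ with $w\le v$ satisfies $\dist(w,\bar w)\le m2^{-n}$, and hence $|a_k(w)-a_k(\bar w)|\le\varepsilon_n$. Together with Proposition~\ref{prop_lp}, this has two consequences.
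\begin{enumerate}[(1)]
\item Whenever the respective set $S(t^\pm,v)$ is non-empty, $p_k(z_k^+)\ge a_k(w(z^+))$ and $p_k(z_k^-)\ge a_k(w(z^-))-2\varepsilon_n$ for all $k$.
\item Let $w(\mu)\in W$. If $p(\mu)\ge a(w(\mu))$, then $\mu\ge z^-$. If $p_k(\mu_k)\ge a_k(w(\mu))+2\varepsilon_n$ for all $k$, then $\mu\ge z^+$.
\end{enumerate}
By (1) and $L=L^0$, we have $L\le\up^{(n)}$ for all $n$.

Let $\mu\in C_0$ with witness $a$. Some pair $(W,a)$ with $w(\mu)\in W$ is either on the list at step $n$ or was deleted at a step $i<n$. In the first case (2) gives $\mu\ge\lo^{(n)}$. In the second it gives $\mu\ge\up^{(i)}\ge\up^{(n)}\ge\lo^{(n)}$. Hence $\lo^{(n)}\le L$.

Now let $2\varepsilon_n\le\eta_0$. The same argument for $\mu\in C_{2\varepsilon_n}$ shows that $\up^{(n)}\le L^{2\varepsilon_n}$, and (1) gives $\lo^{(n)}\ge L^{-2\varepsilon_n}$. By \eqref{eq_sand},
\begin{equation}\label{eq_gap}
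p_j(\up_j^{(n)})-p_j(\lo_j^{(n)})\le\omega(2\varepsilon_n)\longrightarrow0 .
\end{equation}
As $p_j$ is a homeomorphism of $[-\infty,\infty)$ onto $[0,1)$, both sequences converge to $L$.

\subsection{Proof of Part (c)}

By Assumption~\ref{ass_test}(i), $C$ is contained in the Bonferroni confidence set. So $L\ge\LB$.

In the normal or $t$ case the joint density is positive. Hence $F_I(y)<\sum_ky_k$ whenever $y$ has at least two positive entries. Let $-\infty<\LB_j<p_j^{-1}(\alpha)$, which by \eqref{eq_fix} means $0<w_j(\LB)<1$. Suppose that $L_j=\LB_j$. Choose $\mu^n\in C$ such that $\mu_j^n\to L_j$ and $w(\mu^n)$ converges to some $w\in\Delta$. Since $\mu^n\ge\LB$, we have $w_j(\mu^n)\ge Q_j(\mu_j^n)\nu_j(\LB)$, and so $w_j\ge w_j(\LB)$. On the other hand,
\[
c_I(w)w_j=a_j(w)\le p_j(L_j)=\alpha w_j(\LB).
\]
As $c_I(w)\ge\alpha$, this forces $c_I(w)=\alpha$ and $w_j=w_j(\LB)\in(0,1)$. Then $w$ has at least two positive entries, and \eqref{eq_c} gives the contradiction $\alpha=F_I(\alpha w)<\alpha$.

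\subsection{Proof of Part (d)}

If $2\varepsilon_n\le\eta_0$, then \eqref{eq_rate} follows from \eqref{eq_gap} and \eqref{eq_lin}. Otherwise its left-hand side is at most $1<2\varepsilon_n/\eta_0$. So we can take $\Gamma=2\gamma m\max\{\Gamma_0,1/\eta_0\}$.

For \eqref{eq_gain}, put $A=2^{b+1}\gamma/\alpha$ and fix $\rho>0$ with
\[
\rho\le\min\{1/2,\ \eta_0,\ \eta_0/A\},\qquad (1+\Gamma_0)A\rho<1/2 .
\]
Let $u=L'_j$ and $s=p_j(u)-p'_j(u)$. We may assume $s>0$, so that $u$ is finite. If $p_j(u)>\beta$, then $p_j(u)-p_j(L_j)>\eta_0\ge\rho s$, because $p_j(L_j)\le\alpha$.

If $p_j(u)\le\beta$, define $t$ by $p_j(t)=p_j(u)-\rho s$, and put $r=\rho s/p_j(u)\le1/2$. Assumption~\ref{ass_reg} and the convexity of $(1-r)^{-b}$ give
\[
Q_j(t)/Q_j(u)-1\le(1-r)^{-b}-1<2^{b+1}r .
\]
Thus the first inequality of \eqref{eq_crit} holds with $\eta=A\rho s\le\eta_0$. The second holds because
\[
\eta+\omega(\eta)\le(1+\Gamma_0)A\rho s<(1-\rho)s=p_j(t)-p'_j(u).
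\]
Hence $L_j\le t$, which is \eqref{eq_gain}.

For \eqref{eq_slope}, monotonicity allows us to keep all estimates except the $j$th fixed. Let $\ell(x)$ be the $j$th bound when this estimate equals $x\in[\hat\theta_j,\hat\theta'_j]$. The function $\ell$ is non-decreasing and bounded, and by \eqref{eq_b} the same $\rho$ applies for all $x$. Let $h>0$ with $x+h\le\hat\theta_j'$, and write $\pi(t)=\Phi((t-x)/\mathrm{SE}_j)$ and $u=\ell(x+h)$. Then \eqref{eq_gain} reads
\[
\pi(u)-\pi(\ell(x))\ge\rho\{\pi(u)-\pi(u-h)\}.
\]
Either $\ell(x)\le u-h$, or all arguments lie in $[u-h,u]$. On this interval the derivative of $\pi$ varies by a factor $1+O(h)$, uniformly in $x$. In both cases $\ell(x+h)-\ell(x)\ge\rho h\{1-O(h)\}$. Summing over an equidistant partition of $[\hat\theta_j,\hat\theta'_j]$ and letting $h\to0$ proves \eqref{eq_slope}. \qed

\end{document}
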